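# A note on the realized cost of optimal policies in multistage stochastic programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal value of a multistage stochastic programming problem is only the mean of the cost that is finally paid. We ask how far this cost can be from its mean when the random elements are independent and the data are Lipschitz in the Euclidean norm of the whole history. The cost of an optimal policy can be discontinuous in the random elements. Nevertheless, under a Poincaré inequality its variance obeys the same bound as that of a Lipschitz function, with no additional factor for the number of stages. Gaussian concentration survives on one side only. For standard normal random elements and unit Lipschitz constant, a saving of $t$ has probability at most $e^{-t^2/2}$. The largest possible probability of an overrun of $t$, over all such problems and all horizons, equals $e^{-\sqrt{\pi/2}\,t}$ up to a factor between $1/(2e)$ and $2e/\pi$. The same holds for optimal stopping of finite Gaussian sequences with variances at most one.

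**Keywords**

multistage stochastic programming problem, objective functions, Lipschitz property, concentration of measure, optimal stopping

## 1 INTRODUCTION

Let $M\ge1$, let $E_n$ denote Euclidean $n$-space, and let

- $\xi^0,\dots,\xi^M$ be independent $s$-dimensional random vectors with finite means, distributions $\mu_k$ and supports $Z^k$,
- $X^0,\dots,X^M\subset E_n$ be nonempty closed sets,
- $\bar x^k=[x^0,\dots,x^k]$ and $\bar X^k=X^0\times\dots\times X^k$, with $\bar z^k$, $\bar\xi^k$, $\bar Z^k$ defined likewise (the index $M$ is omitted),
- $f_i^k(x^k)$, $h_i^k(\bar x^{k-1},\bar z^{k-1})$ and $g_0^M(\bar x,\bar z)$ be continuous real functions.

The constraint sets are $\mathcal K^0=X^0$ and

$$\mathcal K^k(\bar x^{k-1},\bar z^{k-1})=\{x^k\in X^k: f_i^k(x^k)\le h_i^k(\bar x^{k-1},\bar z^{k-1}),\ i=1,\dots,l_k\}.\tag{1}$$

The objective functions and the optimal value $v=g_0^{-1}$ are defined for $k=M,\dots,0$ by

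$$g_0^{k-1}(\bar x^{k-1},\bar z^{k-1})=\inf\Big\{\int g_0^k(\bar x^k,\bar z^{k-1},z)\,\mu_k(dz)\ \Big|\ x^k\in\mathcal K^k(\bar x^{k-1},\bar z^{k-1})\Big\}.\tag{2}$$

Kaňková (1996) gave conditions under which the multifunctions $\mathcal K^k$ are Lipschitz in the Hausdorff distance, with explicit constants $\lambda_k$. For an $L$-Lipschitz $g_0^M$, and under a boundedness or compactness assumption, she deduced that $g_0^k$ is Lipschitz with the constant

$$\bar L_0(k)=L\prod_{r=k+1}^M(1+\lambda_r).\tag{3}$$

Evaluated along an optimal policy, the objective functions form a martingale. It starts at $v$ and ends at the realized cost $G$. The question of this note is: *how far can this martingale travel, and does the answer depend on the number of stages?*

If all the random elements were observed before the first decision, the optimal cost would be a Lipschitz function of $\bar\xi$. The classical theory (Ledoux 2001) would then give dimension-free bounds, with two Gaussian tails in the normal case. In the problem (2), an optimal policy may jump, and $G$ may jump with it, so that theory does not apply.

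Our answer involves one Lipschitz constant $\Lambda$. Under Kaňková's hypotheses one can take $\Lambda\le\bar L_0(0)$, and for fixed or contracting constraints $\Lambda$ is free of $M$ (Lemma 1). For standard normal $\xi^k$, every optimal policy satisfies, for $t\ge0$,

$$\operatorname{Var}G\le\Lambda^2,\qquad P\{G\le v-\Lambda t\}\le e^{-t^2/2},\qquad P\{G\ge v+\Lambda t\}\le\frac{2e}{\pi}\,e^{-\sqrt{\pi/2}\,t}.$$

For every $t$, the last bound is attained up to a constant factor. A variance bound and exponential tails hold whenever the $\mu_k$ satisfy a Poincaré inequality.

Existing concentration bounds for the cost of a policy estimate the martingale one increment at a time, see e.g. Sayedana, Caines and Mahajan (2024). In our setting this method gives the variance bound $(M+1)\Lambda^2$ and tails on the scale $\Lambda\sqrt{M+1}$. Arlotto, Gans and Steele (2014) use optimality to bound the variance by a multiple of the mean, for a class of problems with bounded nonnegative rewards.

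Comparing problems through nonanticipative couplings goes back to Pflug and Pichler (2012). The relation of such couplings to entropy was developed by Lassalle (2018) and by Backhoff, Beiglböck, Lin and Zalashko (2017), and our lower-tail bound is a direct application of that idea. To our knowledge, the variance bound, the upper-tail bound and its sharpness are new.

## 2 SOME DEFINITIONS AND AUXILIARY ASSERTIONS

All norms are Euclidean, and $\Delta[\cdot,\cdot]$ is the Hausdorff distance. A trajectory $\bar x$ is *feasible for* $\bar z\in\bar Z$ if $x^k\in\mathcal K^k(\bar x^{k-1},\bar z^{k-1})$ for all $k$. Its *repair* for another path $\bar z'\in\bar Z$ is the trajectory $\bar x'$ in which, successively, $x'^k$ is the point of $\mathcal K^k(\bar x'^{k-1},\bar z'^{k-1})$ nearest to $x^k$. Here and below, ties are broken lexicographically, which makes the choices Borel measurable.

The following assumptions hold throughout.

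- **A.1** Each $\mathcal K^k$ has nonempty values and is continuous with respect to $\Delta$ on $\bar X^{k-1}\times\bar Z^{k-1}$.
- **A.2** The value $v$ is finite. Each $g_0^k$ is finite and continuous on $\bar X^k\times\bar Z^k$, and is $L^*$-Lipschitz in $z^k$ for some constant $L^*$.
- **A.3** There is $\Lambda>0$ such that, whenever $\bar x$ is feasible for $\bar z$ and $\bar x'$ is its repair for $\bar z'$,
$$g_0^M(\bar x',\bar z')\le g_0^M(\bar x,\bar z)+\Lambda\|\bar z'-\bar z\|.$$

Apart from the finiteness of $v$, A.1 and A.2 follow from the conclusions of Kaňková (1996) quoted above. The constant $L^*$ does not enter the theorems.

**Lemma 1** *Assumption A.3 holds in each of the following cases.*

*a. $g_0^M$ is $L$-Lipschitz, each $\mathcal K^k$ is $\lambda_k$-Lipschitz, and $\Lambda=L\prod_{k=1}^M(1+\lambda_k^2)^{1/2}\le\bar L_0(0)$.*

*b. $g_0^M$ is $L$-Lipschitz, there are $\alpha\in[0,1)$ and $\beta\ge0$ with*
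$$\Delta[\mathcal K^{k+1}(\bar x^k,\bar z^k),\mathcal K^{k+1}(\bar x'^k,\bar z'^k)]\le\alpha\|x^k-x'^k\|+\beta\|z^k-z'^k\|$$
*for all arguments and all $k$, and $\Lambda=L(1+\beta^2/(1-\alpha)^2)^{1/2}$.*

*c. The $\mathcal K^k$ do not depend on $\bar z$, and $g_0^M$ is $\Lambda$-Lipschitz in $\bar z$.*

**Proof.** We have $x'^0=x^0$, and $\|x'^k-x^k\|$ is at most the Hausdorff distance of the two constraint sets. In case a, the numbers $d_k=\|\bar x'^k-\bar x^k\|^2+\|\bar z'-\bar z\|^2$ therefore satisfy $d_k\le(1+\lambda_k^2)d_{k-1}$. In case b, the triangle inequality gives $\|\bar x'-\bar x\|\le\alpha\|\bar x'-\bar x\|+\beta\|\bar z'-\bar z\|$. In case c, $\bar x'=\bar x$. □

Let $\bar x$ be feasible for $\bar z$, and put $\varphi_k=g_0^k(\bar x^k,\bar z^{k-1},\cdot)$. By (2), $\int\varphi_k\,d\mu_k\ge g_0^{k-1}(\bar x^{k-1},\bar z^{k-1})$. Summation gives

$$g_0^M(\bar x,\bar z)\ge g_0^j(\bar x^j,\bar z^j)+\sum_{k>j}\Big[\varphi_k(z^k)-\int\varphi_k\,d\mu_k\Big],\qquad j=-1,\dots,M.\tag{4}$$

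A *policy* is a sequence of Borel maps $x^k=x^k(\bar z^{k-1})$ that produces feasible trajectories. Along it we write $G_k=g_0^k(\bar x^k,\bar\xi^k)$, $G_{-1}=v$ and $G=G_M$.

For $\bar z=\bar\xi$, the brackets in (4) are integrable martingale differences, by A.2. Hence $\mathsf EG\ge v$. The policy is *optimal* if $\mathsf EG=v$. In that case all the summed inequalities are equalities almost surely, so

$$G_k=\mathsf E[G\mid\bar\xi^k],\qquad G_k-G_{k-1}=\varphi_k(\xi^k)-\int\varphi_k\,d\mu_k.\tag{5}$$

**Lemma 2** *Let $(\mathcal F_k)_{k=-1}^M$ be a filtration on some probability space. Let $x^k$ be $\mathcal F_{k-1}$-measurable, and let $z^k,z'^k\in Z^k$ be $\mathcal F_k$-measurable. Suppose that $\bar x$ is feasible for $\bar z$, that $g_0^M(\bar x,\bar z)$ is integrable, and that each $z'^k$ has distribution $\mu_k$ and is independent of $\mathcal F_{k-1}$. Then*
$$v\le\mathsf Eg_0^M(\bar x,\bar z)+\Lambda\,\mathsf E\|\bar z'-\bar z\|.$$

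**Proof.** In the repair $\bar x'$ of $\bar x$ for $\bar z'$, each $x'^k$ is $\mathcal F_{k-1}$-measurable. Apply (4) with $j=-1$ to $(\bar x',\bar z')$. The brackets have mean zero, and A.3 bounds the left side. □

Put

$$\kappa=\sqrt{\pi/2},\qquad J(p)=\frac1\kappa\int_0^p\log\cot\frac{\pi u}2\,du,\quad 0\le p\le1.$$

For $U$ uniform on $(0,1)$, the variable $H=\kappa^{-1}\log\cot(\pi U/2)$ has the hyperbolic secant density $1/(\sqrt{2\pi}\cosh\kappa y)$. Since $\cot y\le1/y$,

$$J(p)\le\frac p\kappa\log\frac{2e}{\pi p}.\tag{6}$$

For the theorems of stochastic calculus used below, see Revuz and Yor (1999).

**Lemma 3** *If $(N_r)_{0\le r\le T}$ is a continuous martingale with values in $[0,1]$ and $N_0=p$, then its quadratic variation satisfies $\mathsf E\langle N\rangle_T^{1/2}\le J(p)$.*

**Proof.** By the Dambis–Dubins–Schwarz theorem, $N_r=B_{\langle N\rangle_r}$ for a Brownian motion $B$ started at $p$, possibly on an enlarged space. Hence $\langle N\rangle_T$ is at most the exit time $\tau$ of $B$ from $[0,1]$. We integrate the classical expansion

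$$P\{\tau>r\}=\sum_{m\ \mathrm{odd}}\frac4{m\pi}\sin(m\pi p)\,e^{-m^2\pi^2r/2}$$

against $dr/(2\sqrt r)$. Termwise integration is justified by absolute convergence, and gives

$$\mathsf E\sqrt\tau=\frac2\kappa\sum_{m\ \mathrm{odd}}\frac{\sin m\pi p}{\pi m^2}.$$

This equals $J(p)$, because $\sum_{m\ \mathrm{odd}}m^{-1}\cos m\pi u=\frac12\log\cot(\pi u/2)$ in $L^2(0,1)$. □

We consider two conditions on a distribution $\mu$ on $E_s$, with a constant $\sigma>0$.

- **B.1** (Poincaré inequality) $\operatorname{Var}_\mu\psi\le\sigma^2\int|\nabla\psi|^2d\mu$ for all Lipschitz $\psi$, where $|\nabla\psi|(z)=\limsup_{z'\to z}|\psi(z')-\psi(z)|/\|z'-z\|$.
- **B.2** $\mu$ is the image of a standard normal distribution on some Euclidean space under a $\sigma$-Lipschitz map.

B.2 implies B.1, and B.1 implies that all moments of $\mu$ are finite (Ledoux 2001). Multiplication by cut-off functions extends B.1 to locally Lipschitz $\psi\in L^2(\mu)$. For a suitable $\sigma$, B.2 covers normal distributions, uniform distributions on boxes and, by Caffarelli (2000), strongly log-concave distributions.

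Part a of the next lemma is the Hamilton–Jacobi argument of Bobkov, Gentil and Ledoux (2001), in the form we need.

**Lemma 4** *Let $\mu$ satisfy B.1, and let $\varphi$ be $K$-Lipschitz on the support $Z$ of $\mu$.*

*a. For $\eta>0$ define $\mathcal S_\eta\varphi(z)=\max_{y\in Z}\{\varphi(y)-\|y-z\|^2/(2\eta)\}$. If $z\in Z$, every maximizer lies within $2\eta K$ of $z$. Moreover,*
$$\int(\mathcal S_\eta\varphi-\varphi)\,d\mu\ge\frac\eta{2\sigma^2}\Big(\sqrt{\operatorname{Var}_\mu\varphi}-\frac{\eta K^2}2\Big)_+^2.$$

*b. If $\sigma K\le1$ and $\int\varphi\,d\mu=0$, then $\int e^{\pm2\varphi/3}d\mu\le\exp(\frac23\operatorname{Var}_\mu\varphi)$.*

**Proof.** a. For $z\in Z$, comparison with $y=z$ and the Lipschitz property give the bound on the maximizers and

$$0\le\mathcal S_\theta\varphi(z)-\varphi(z)\le\theta K^2/2,\qquad\theta>0.\tag{7}$$

For $z\in E_s$, let $D_\theta(z)$ be the largest distance from $z$ to a maximizer. It is locally bounded and upper semicontinuous in $(\theta,z)$. Using a maximizer at $z'$ as a competitor at $z$, we get

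$$\mathcal S_\theta\varphi(z')-\mathcal S_\theta\varphi(z)\le\|z'-z\|\,\big(2D_\theta(z')+\|z'-z\|\big)/(2\theta).$$

The same holds with $z$ and $z'$ exchanged. Thus $\mathcal S_\theta\varphi$ is locally Lipschitz and $|\nabla\mathcal S_\theta\varphi|\le D_\theta/\theta$.

Similarly, $\mathcal S_{\theta'}\varphi-\mathcal S_\theta\varphi\ge\frac12D_\theta^2(1/\theta-1/\theta')$ for $\theta'>\theta$. Hence the nondecreasing function $\theta\mapsto\mathcal S_\theta\varphi(z)$ has derivative at least $D_\theta^2/(2\theta^2)$ almost everywhere. Integration and B.1 yield

$$\int(\mathcal S_\eta\varphi-\varphi)\,d\mu\ge\frac1{2\sigma^2}\int_0^\eta\operatorname{Var}_\mu\mathcal S_\theta\varphi\,d\theta,$$

and the assertion follows from (7).

b. Extend $\varphi$ to $E_s$ with the same constant, and put $m_j=\int|\varphi|^jd\mu$. Then $m_2\le1$. For an integer $q\ge2$, apply B.1 to $|\varphi|^q$ and use $m_q^2\le m_2m_{2q-2}$:

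$$m_{2q}\le m_q^2+q^2m_{2q-2}\le(1+q^2)m_{2q-2}\le(2q-1)^2m_{2q-2}.$$

Consequently $m_{2q-1}\le(m_{2q-2}m_{2q})^{1/2}\le(2q-1)m_{2q-2}$. By induction, $m_j\le j!\,m_2/2$ for all $j\ge2$. The exponential series is therefore at most $1+\frac{m_2}2\sum_{j\ge2}(2/3)^j=1+\frac23m_2$. □

## 3 THE MAIN RESULTS

We write $\rho=\sigma\Lambda$. In the proofs of Theorems 1 and 2 we divide the cost by $\rho$, so that $\rho=1$.

**Theorem 1** *Let A.1–A.3 hold, and let every $\mu_k$ satisfy B.1. Then, for every optimal policy,*

1. $\operatorname{Var}G\le\rho^2$,
2. $\mathsf E\exp\big(\pm(G-v)/(3\rho)\big)\le\sqrt3$.

**Proof.** Let $\mathcal F_k$ be generated by $\bar\xi^k$, with $\mathcal F_{-1}$ trivial. Put $w_k=\operatorname{Var}_{\mu_k}\varphi_k$, where $\varphi_k$ is as in (5). Then $w_k$ is $\mathcal F_{k-1}$-measurable, and it is the conditional variance of $G_k-G_{k-1}$. We first show that

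$$\mathsf E\Big[\sum_{k>j}w_k\ \Big|\ \mathcal F_j\Big]\le1,\qquad j=-1,\dots,M-1.\tag{8}$$

The idea is to move all the random elements after stage $j$ at once, each in its most harmful direction. Such perturbations also underlie the sensitivity formulas of Bartl and Wiesel (2023).

Fix $\eta>0$. We construct a path $\bar z'$ together with the repair $\bar x'$ of the optimal trajectory for it. For $k\le j$ put $z'^k=\xi^k$. For $k>j$, the vector $\bar x'^k$ is already determined by the earlier steps and is $\mathcal F_{k-1}$-measurable. Put $\varphi'_k=g_0^k(\bar x'^k,\bar z'^{k-1},\cdot)$, and let $z'^k$ be a maximizer in the definition of $\mathcal S_\eta\varphi'_k(\xi^k)$.

We have $\bar x'^j=\bar x^j$. By A.3, the inequality $\Lambda d-d^2/(2\eta)\le\eta\Lambda^2/2$, and (4),

$$G+\frac{\eta\Lambda^2}2\ \ge\ g_0^M(\bar x',\bar z')-\frac{\|\bar z'-\bar\xi\|^2}{2\eta}\ \ge\ G_j+\sum_{k>j}\Big[\mathcal S_\eta\varphi'_k(\xi^k)-\int\varphi'_k\,d\mu_k\Big].$$

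Take conditional expectations given $\mathcal F_j$. By optimality, $G$ and $G_j$ cancel. Lemma 4a then gives

$$1\ge\sum_{k>j}\mathsf E\Big[\Big(\sqrt{\operatorname{Var}_{\mu_k}\varphi'_k}-\frac{\eta (L^*)^2}2\Big)_+^2\ \Big|\ \mathcal F_j\Big].$$

Let $\eta\to0$ along a sequence. Then $\bar z'\to\bar\xi$ by Lemma 4a, $\bar x'\to\bar x$ by A.1, and $\varphi'_k\to\varphi_k$ pointwise by A.2. Since $\operatorname{Var}_\mu\varphi=\frac12\iint(\varphi(y)-\varphi(z))^2\mu(dy)\mu(dz)$, two applications of Fatou's lemma prove (8). The case $j=-1$ is assertion 1.

Next we show that $\varphi_k$ is almost surely $\Lambda$-Lipschitz. Fix $y\in Z^k$, and let $\bar z'$ be $\bar\xi$ with $\xi^k$ replaced by $y$. The repair leaves $\bar x^k$ unchanged. Apply (4) with $j=k$ to $(\bar x',\bar z')$, use A.3, and condition on $\mathcal F_k$. The result is

$$\varphi_k(y)\le\varphi_k(\xi^k)+\Lambda\|y-\xi^k\|\quad\text{almost surely}.$$

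Let $y$ run through a countable dense subset of $Z^k$. Since $\varphi_k$ is continuous and independent of $\xi^k$, the claim follows.

Put $\Sigma=\sum_kw_k$. Lemma 4b, applied conditionally at each stage, gives

$$\mathsf E\exp\big(\pm\tfrac23(G-v)-\tfrac23\Sigma\big)\le1.\tag{9}$$

Moreover, $\Sigma^q\le q!\sum_{k_1\le\dots\le k_q}w_{k_1}\cdots w_{k_q}$. Summing successively over $k_q,\dots,k_1$ with the help of (8), we get $\mathsf E\Sigma^q\le q!$ (this is the energy inequality, see Garsia 1973). Hence $\mathsf Ee^{2\Sigma/3}\le3$. Assertion 2 follows from this, (9) and the Cauchy–Schwarz inequality. □

**Remark 1** For identically distributed $\xi^k$, condition B.1 is also necessary. Suppose that the variance is bounded over all $M$ and all problems with $\Lambda=1$. Apply this to costs $g_0^M=\operatorname{dist}(\bar z,A)$. By Chebyshev's inequality there is $r$, independent of $M$, such that the $r$-neighbourhood of any set of probability at least $1/2$ has probability at least $3/4$. By Theorem 1.6 of Gozlan, Roberto and Samson (2015), this property implies B.1 for some $\sigma$.

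Under B.2 the two tails behave differently.

**Theorem 2** *Let A.1–A.3 hold, let every $\mu_k$ satisfy B.2, and let $t\ge0$.*

1. *For every policy with $\varepsilon=\mathsf EG-v<\infty$ we have $P\{G\le v-\rho t\}\le e^{-t^2/2}$. Further, for every event $A$ determined by $\bar\xi$, with $p=P(A)$,*
$$\mathsf E[(G-v)1_A]\le\big(\sqrt{\rho J(p)}+\sqrt\varepsilon\big)^2.\tag{10}$$
2. *For every optimal policy, $\mathsf E\psi(G-v)\le\mathsf E\psi(\rho H)$ for all convex $\psi$, and*
$$P\Big\{\max_{0\le k\le M}g_0^k(\bar x^k,\bar\xi^k)\ge v+\rho t\Big\}\le\frac{2e}\pi\,e^{-\kappa t}.\tag{11}$$

**Proof.** We may assume that $\xi^k=T_k(W_{k+1}-W_k)$. Here the $T_k$ are $\sigma$-Lipschitz, and $W$ is a multidimensional Brownian motion on $[0,M+1]$ with augmented filtration $(\mathcal G_r)$. By continuity, $T_k$ takes its values in $Z^k$. By Itô's representation theorem,

$$N_r=P(A\mid\mathcal G_r)=p+\int_0^ra\cdot dW$$

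for a square-integrable predictable process $a$. (The quadratic variation of such a martingale was used for Gaussian isoperimetric questions by Eldan (2015).)

Let $\ell$ be an affine function with slope $\ell'$ that is positive on $[0,1]$. Define a probability $Q$ by $dQ/dP=\ell(1_A)/\ell(p)$. Its density process is $\ell(N_r)/\ell(p)$. By Girsanov's theorem,

$$W'_r=W_r-\int_0^rb_u\,du,\qquad b_u=\frac{\ell'\,a_u}{\ell(N_u)},$$

is a $(\mathcal G_r)$-Brownian motion under $Q$.

Put $z'^k=T_k(W'_{k+1}-W'_k)$. The Cauchy–Schwarz inequality on each unit interval gives $\|\bar z'-\bar\xi\|^2\le\sigma^2\int_0^{M+1}\|b_r\|^2dr$. Lemma 2, applied under $Q$ with $\bar z=\bar\xi$ and $\mathcal F_k=\mathcal G_{k+1}$, yields

$$0\le\mathsf E_Q(G-v)+\mathsf E_Q\Big(\int_0^{M+1}\|b_r\|^2dr\Big)^{1/2}.\tag{12}$$

We use two choices of $\ell$.

a. Let $\ell(y)=1-\eta y$ with $0<\eta<1$, which moves probability away from $A$. Then $\ell(1_A)\le1$ and $\|b\|\le\eta\|a\|/(1-\eta)$. Multiplying (12) by $\ell(p)$ and using Lemma 3, we obtain

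$$0\le\varepsilon-\eta\,\mathsf E[(G-v)1_A]+\frac\eta{1-\eta}J(p).$$

Thus $\mathsf E[(G-v)1_A]\le\varepsilon/\eta+J(p)/(1-\eta)$. The infimum over $\eta$ gives (10).

b. Let $A=\{G\le v-t\}$ have probability $p>0$, and let $\ell(y)=\delta+y$ with $\delta>0$. The process $b$ is square integrable under $Q$, and

$$\log\frac{dQ}{dP}=\int b\cdot dW'+\frac12\int\|b\|^2dr,\qquad\frac{dQ}{dP}\le\frac1p.$$

Hence $\mathsf E_Q\int\|b\|^2dr\le2\log(1/p)$. Letting $\delta\to0$ in (12), we get $0\le-t+\sqrt{2\log(1/p)}$. This completes the proof of assertion 1.

Now let $\varepsilon=0$. For real $c$, take $A=\{G-v>c\}$ in (10). Then

$$\mathsf E(G-v-c)_+\le J(p)-cp=\mathsf E[(H-c)1_{\{U<p\}}]\le\mathsf E(H-c)_+.$$

Since $G-v$ and $H$ both have mean zero, this is equivalent to the inequality for all convex $\psi$.

Finally, let $A$ be the event in (11). Split it according to the first $k$ with $G_k\ge v+t$. By (5), $\mathsf E[(G-v)1_A]\ge tp$. Thus $tp\le J(p)$, and (6) gives (11). □

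The next theorem shows that the exponent $\kappa$ cannot be increased.

**Theorem 3** *For every $t\ge0$ there is a problem (2), with $M$ depending on $t$, such that*

1. *the $\xi^k$ are scalar and standard normal, the sets $\mathcal K^k=X^k$ have two points, and $g_0^M$ is bounded and 1-Lipschitz, so that $\rho=\bar L_0(0)=1$,*
2. *every optimal policy satisfies*
$$P\{G>v+t\}\ge\frac1{2e}\,e^{-\kappa t}.$$

**Proof.** Let $M=\lfloor e^{2+2\kappa t}\rfloor$ and $S_k=\xi^0+\dots+\xi^{k-1}$, with $S_0=0$. We first consider the problem of minimizing $\mathsf EY_\tau$ over stopping times $\tau\in\{1,\dots,M\}$ of $(S_k)$, where

$$Y_k=S_k/\sqrt k+c_k.$$

We choose the constants $c_k$ so that it is optimal to stop when the walk first becomes negative. This device, and the use of a reflected process to evaluate it, are taken from Kruse and Strack (2015).

Put $U_M(y)=y/\sqrt M$ and, for $k=M,\dots,1$,

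$$c_k=U_k(0),\qquad V_k(y)=\min\{y/\sqrt k+c_k,\ U_k(y)\},\qquad U_{k-1}(y)=\mathsf EV_k(y+\xi^{k-1}).$$

This is the dynamic programming recursion of the stopping problem, whose value is therefore $v_*=U_0(0)$.

By induction, $V_k$ is $k^{-1/2}$-Lipschitz, and $U_k$ is $(k+1)^{-1/2}$-Lipschitz for $k<M$. Hence, for $k<M$, the difference $y/\sqrt k+c_k-U_k(y)$ has strictly the sign of $y$. It follows that

$$V_k(y)=U_k(y_+)-y_-/\sqrt k,\qquad k=1,\dots,M,\tag{13}$$

where $y_\pm=\max(\pm y,0)$.

Let $R_0=0$ and $R_k=(R_{k-1}+\xi^{k-1})_+$. Then $R_k$ has the distribution of $\max_{0\le j\le k}S_j$. Kac's formula (see Spitzer 1956) gives

$$\mathsf ER_k=\sum_{j=1}^k\frac{\mathsf E(S_j)_+}j=\sum_{j=1}^k\frac1{\sqrt{2\pi j}}.$$

Therefore $\mathsf E(R_{k-1}+\xi^{k-1})_-=\mathsf ER_k-\mathsf ER_{k-1}=(2\pi k)^{-1/2}$. By (13), $\mathsf EU_{k-1}(R_{k-1})=\mathsf EU_k(R_k)-1/(\sqrt{2\pi}\,k)$. Summing over $k$ and using $\sqrt{2\pi}=2\kappa$, we find

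$$v_*=\frac1{2\kappa}\Big(\frac1{\sqrt M}\sum_{k=1}^M\frac1{\sqrt k}-\sum_{k=1}^M\frac1k\Big)<\frac{2-\log(M+1)}{2\kappa}<-t.$$

On the event $A=\{S_1>0,\dots,S_M>0\}$, the optimal rule continues to the end and pays $Y_M>0>v_*+t$. By Sparre Andersen's theorem for walks with continuous symmetric steps (Feller 1971, Section XII.7),

$$P(A)=\binom{2M}M4^{-M}>\frac1{2\sqrt M}\ge\frac1{2e}e^{-\kappa t}.\tag{14}$$

It remains to obtain a bounded, jointly Lipschitz cost. For $C>0$ let $X^k=\{0,2C\}$, with trivial constraints. Let $\nu(\bar x)$ be the first $k\ge1$ with $x^k\ne0$, or $M$ if there is none. Let $Y_k^C$ be $Y_k$ truncated to $[-C,C]$, and put $g_0^M(\bar x,\bar z)=Y^C_{\nu(\bar x)}(\bar z)$.

This function is 1-Lipschitz in $\bar z$. Its values differ by at most $2C$, while distinct trajectories $\bar x$ are at least $2C$ apart. Hence it is jointly 1-Lipschitz, and assertion 1 holds.

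Put $\delta_C=\mathsf E\max_k|Y_k-Y_k^C|$, which tends to zero as $C\to\infty$. The value of the truncated problem satisfies $|v-v_*|\le\delta_C$. The stopping time $\nu$ of any of its optimal policies satisfies $\mathsf EY_\nu\le v_*+2\delta_C$.

Let $\gamma_k=Y_k-V_k(S_k)\ge0$. Since $V_k(S_k)$ is a submartingale with initial mean $v_*$, we get $\mathsf E\gamma_\nu\le2\delta_C$. On $A$ we have $\min_{k<M}\gamma_k>0$. Hence $P(A\cap\{\nu<M\})\to0$ as $C\to\infty$, uniformly over the optimal policies. For large $C$ we have $G>0>v+t$ on $A\cap\{\nu=M\}$, and assertion 2 follows from the strict inequality in (14). □

For the minimum of a Gaussian vector, the Borell–Tsirelson–Ibragimov–Sudakov inequality gives two Gaussian tails on the scale of the largest standard deviation (Ledoux 2001). The following is its counterpart for a decision maker who sees the coordinates one by one.

**Corollary 1** *Let $(Y_1,\dots,Y_M)$ be any Gaussian vector with $\operatorname{Var}Y_k\le\rho^2$ for all $k$, where $\rho>0$. Let $\tau$ minimize $\mathsf EY_\tau$ over the stopping times of this sequence, and let $v=\mathsf EY_\tau$. Then $\operatorname{Var}Y_\tau\le\rho^2$ and, for $t\ge0$,*
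$$P\{Y_\tau\le v-\rho t\}\le e^{-t^2/2},\qquad P\{Y_\tau\ge v+\rho t\}\le\frac{2e}\pi e^{-\kappa t}.$$
*For each $t$ there is such a vector for which the last probability exceeds $e^{-\kappa t}/(2e)$.*

**Proof.** Gram–Schmidt orthogonalization gives $Y_k=c_k+\langle a_k,\bar\xi^{k-1}\rangle$, with independent standard normal $\xi^j$ and $\|a_k\|\le\rho$. If the vector is degenerate, some $\xi^j$ are independent of it, and observing them does not change the value. Take $X^k=\{0,1\}$ and $g_0^M=Y_{\nu(\bar x)}$. Then A.1 and A.2 hold, and Lemma 1c gives A.3 with $\Lambda=\rho$. Theorems 1 and 2 apply with $\sigma=1$. The last assertion follows from (14) after scaling. □

**Remark 2** Bounded random elements do not give a lighter than exponential upper tail either. Let the $\xi^k$ be identically distributed, scalar, centred and nondegenerate, and put $a=\mathsf E(\xi^0)_-$. Consider stopping $Y_k=\xi^{k-1}+c_k$, where $c_M=0$ and $c_k=-(M-1-k)a$ for $k<M$. Here $\Lambda=1$. By backward induction, the value of continuing at $k<M$ is $c_k$, and $v=-(M-1)a$. An optimal rule continues as long as the observations are positive. Hence $P\{G>v+(M-1)a\}\ge P\{\xi^0>0\}^M$.

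## 4 CONCLUSION

Under a Poincaré inequality, the Lipschitz property of the data controls the cost that an optimal policy actually pays, and the number of stages enters only through $\Lambda$. For normal random elements, the deviation of this cost from the optimal value is dominated in convex order by a hyperbolic secant variable, whose exponent $\sqrt{\pi/2}$ is the best possible.

The gain over stage-by-stage estimates concerns costs such as peaks, Euclidean norms and stopping payoffs. For a sum of $M$ comparable stage costs, $\Lambda$ is itself of order $\sqrt M$, and no gain is claimed. We have not determined the best factor in front of $e^{-\kappa t}$, nor the best exponent under B.1 alone.
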